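# The Price of Path-Dependence in Causal Discovery for Stochastic Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a conditional independence (CI) oracle, the dependence graph of a faithful acyclic stochastic differential equation (SDE) can be recovered exactly, even when drifts depend on the entire past. We determine how many sample paths are needed once the oracle is replaced by a test whose error is controlled over this model. A linear edge of strength $\beta$ produces dependence that is visible in $\beta^{-2}$ paths. We prove that establishing its direction takes $\beta^{-3}$ paths. Establishing that it is direct takes $\beta^{-4}$ paths if the effect is instantaneous and $\beta^{-5}$ if it is delayed. These rates are tight up to logarithmic factors. If the effect passes through a running integral, a standard benchmark for path-dependence, the cost is $\exp(\beta^{-\Theta(1)})$. The lower bounds apply to every test, with four fully observed coordinates, known noise and a known Lipschitz constant. They rest on a construction in which two processes that look like independent Brownian motions act as a confounder and a mediator.

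## 1 Introduction

Temporal order promises to make causal discovery easier. Manten et al. (2025a) make this precise for path-dependent SDEs. By splitting paths into past and future, their algorithm recovers the whole dependence graph from a CI oracle, where static methods return an equivalence class. They then replace the oracle by a signature kernel test and study its consistency.

A natural next step is a finite-sample guarantee, for this test or a better one: few false edges throughout the model, and good power at least when the data come from a simple linear system. We determine how strong such a guarantee can be.

**Data generating process.** For paths $x:[0,1]\to\mathbb R^d$ with $x_0=0$, let $\|x\|_t=\max_k\sup_{u\le t}|x^k_u|$ and $\|x\|=\|x\|_1$. The model $\mathcal M_d$ consists of the systems

$$dX^k_t=\mu^k(t,X)\,dt+dW^k_t,\qquad X^k_0=0,\qquad k\in[d],\tag{1}$$

with independent Brownian motions $W^k$ and Borel drifts satisfying

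$$|\mu^k(t,0)|\le1,\qquad|\mu^k(t,x)-\mu^k(t,y)|\le\|x-y\|_t.\tag{2}$$

We observe $n$ independent solution paths, continuously and without error.

**Induced causal graph.** The dependence graph has an edge $i\to j$ if $\mu^j$ varies with $x^i$. We call it acyclic if its only cycles are loops. We study two null hypotheses: $H_{\rm an}$, that $1$ is not an ancestor of $2$, and $H_{\rm pa}$, that $1$ is not a parent of $2$. Rejecting the first establishes a direction. Rejecting the second establishes a direct edge.

**Limitations and requirements.** Tests must hold their level over the whole null, with no faithfulness assumption. Initial values are deterministic. Condition (2) is of the type in Rogers & Williams (2000), on which Manten et al. rely, and imposes no regularity in $t$. Manten et al. call their coefficients stationary, but these are functionals of $X_{[0,t]}$ and include time-dependent delays. Our lower bounds use this freedom, and we do not claim them for shift-invariant drifts.

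**Contributions.** (a) We identify the exponents $3$, $4$ and $5$ for orienting an edge, certifying an instantaneous edge and certifying a delayed edge. (b) We prove a stretched-exponential lower bound for integrated edges, which rules out a polynomial guarantee for any CI test on path space that is valid over $\mathcal M_4$. (c) We derive all lower bounds from one theorem on imitating an edge. (d) We give a discovery procedure that attains the optimal exponent on linear SDEs.

## 2 Background and Related Work

**Causal discovery on path space.** The oracle theory has been extended to cycles and latent processes by Manten et al. (2025b), Boeken & Mooij (2026) and Kempf et al. (2026). These works concern Markov properties and equivalence classes. Bento et al. (2010) give finite-sample guarantees for linear SDEs, where the competing explanations are also linear. Here the truth is linear and the competing explanations range over $\mathcal M_d$.

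**Conditional independence tests.** Without regularity assumptions, no valid CI test has nontrivial power (Shah & Peters, 2020). The same holds for Gaussian functional data (Lundborg et al., 2022). These are the closest earlier impossibility results. They do not cover (1)–(2), where valid and powerful tests do exist. Neykov et al. (2021) and Kim et al. (2022) obtain minimax rates under smoothness in a finite-dimensional conditioning variable. Tests for processes (Christgau et al., 2023; Shi & Shah, 2026) are valid provided nuisance regressions are estimated accurately enough. To our knowledge, no optimal rates were known for the path-dependent SDE model.

**Tools.** We use the mixture method of Le Cam and Ingster. Hiding information in fine features of an observed variable is the idea of Shah & Peters (2020). Giving two nuisance functions the same random coefficients follows Robins et al. (2009). Our mediator is a continuous one-time pad, in the spirit of steganography (Cachin, 2004). We also use Föllmer's drift representation, Kuhn's simplicial interpolation and the Rademacher–Menshov dyadic decomposition. The main work is to realize these devices by non-anticipating Lipschitz drifts while preserving the joint law of all paths.

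## 3 Methodology

We state the rates and their consequences in Section 3.1, and the construction behind the lower bounds in Section 3.2. Throughout, $c,C>0$ are absolute constants.

### 3.1 Sample Complexity in the SDE Model

Let $X^1,X^3,X^4,W^2$ be independent Brownian motions, and let

$$dX^2_t=\beta M_t\,dt+dW^2_t,\qquad M_t=\int_0^1k(t,u)\,dX^1_u.$$

We consider three laws in $\mathcal M_4$, each with the single edge $1\to2$.

| Law | $M_t$ | $k(t,u)$ |
|---|---|---|
| instantaneous, $P^{\rm ins}$ | $X^1_t$ | $\mathbf 1\{u<t\}$ |
| delayed, $P^{\rm del}$ | $X^1_{(t-1/2)_+}$ | $\mathbf 1\{u<t-1/2\}$ |
| integrated, $P^{\rm int}$ | $\int_0^tX^1_u\,du$ | $(t-u)_+$ |

The first and third have the form of the linear and path-dependence benchmarks of Manten et al. (2025a). Let $n_{\rm an}(P)$ be the least $n$ for which some test has level $0.05$ over all models in $\mathcal M_4$ satisfying $H_{\rm an}$, and power $0.95$ at $P$. Define $n_{\rm pa}(P)$ likewise. The test may be tailored to $P$.

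**Theorem 3.1 (sample complexity).** *Let $\beta>0$ be sufficiently small and $\ell=\log(1/\beta)$.*

1. *For each of the three laws, $\ \beta^{-3}\ell^{-12}\le n_{\rm an}(P)\le C\beta^{-3}$.*
2. *$\beta^{-4}\ell^{-23}\le n_{\rm pa}(P^{\rm ins})\le C\beta^{-4}$.*
3. *$\beta^{-5}\ell^{-34}\le n_{\rm pa}(P^{\rm del})\le C\beta^{-5}$.*
4. *$\exp(c\beta^{-1/10})\le n_{\rm pa}(P^{\rm int})\le\exp(C\beta^{-2})$.*

*If $n$ is at most the stated lower bound, every test of level $\alpha$ over the acyclic null models has power at most $\alpha+o(1)$ as $\beta\to0$. In part 1 it suffices to use null models whose only edge apart from loops is $2\to1$.*

The proofs are in Appendices A.3 and A.4. For comparison, $C\beta^{-2}$ paths reveal the correlation of $X^1_1$ and $X^2_1$ under all three laws. In parts 2–4 the difficulty is to rule out $X^3$ and $X^4$, although they are in truth independent of everything else.

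Following Manten et al., write $X^1\perp\!\!\!\perp^+_{s,h}X^2\mid X^K$ if $X^1_{[0,s]}$ is independent of the increments of $X^2$ on $[s,s+h]$ given $X^2_{[0,s]}$ and $X^K_{[0,s+h]}$.

**Corollary 3.2 (CI tests).** *For any $s,h$, consider a test of this relation that has level $\alpha$ over the acyclic models in $\mathcal M_4$ satisfying it. The test obeys the lower bound in part 1 if $K=\emptyset$, and those in parts 2–4 if $K=\{3,4\}$.*

No choice of signature kernel, split time or calibration avoids these bounds. A test with nontrivial power at such sample sizes must exceed its level somewhere in the model. This is compatible with consistency at each fixed law.

**Discovering the full graph.** The test for part 2 extends to any dimension. Set $s=c\beta$ and split the sample into pairs $(X,X')$. With $\tilde X=X-X'$, report $i\to j$, for $i\ne j$, if the average of $\frac12\tilde X^i_s(\tilde X^j_{2s}-\tilde X^j_s)$ exceeds $\beta s^2/2$ in absolute value.

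**Corollary 3.3 (graph recovery).** *Let $d\ge2$, $\beta\le1$ and $n\ge C\beta^{-4}\log d$. For every model in $\mathcal M_d$, cyclic or not, this procedure reports no false edge with probability at least $0.95$. If $\mu(t,x)=Ax_t$, then with the same probability it also reports every edge with $|A_{ji}|\ge\beta$, $i\ne j$.*

By part 2, the exponent $4$ is optimal for $d\ge4$.

### 3.2 Imitating an Edge

A Brownian path on $[0,s]$ has size $\sqrt s$. A random Lipschitz function of it provides numbers of nearly that size which look independent across the $n$ samples. We call them *seeds*. Two drifts that share a seed acquire a covariance of nearly order $s$, so after time $\tau\approx\beta$ they can imitate an edge of strength $\beta$. Earlier increments of $X^1$ must instead be *relayed* through $X^3$. The next definition specifies what these two mechanisms can carry.

Put $m=\lceil30\log n\rceil$ and $\eta=m^{-10}$. A *block* $b$ consists of a weight $c_b>0$, a source interval $I_b$, and a finite convex combination $g_b$ of indicators of intervals to the right of $I_b$. Indicators of intervals are taken half-open.

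**Definition 3.4.** An *$n$-scheme* is a family of at most $n^2$ blocks, with at most $n^2$ interval endpoints, in which each block is either shared or relayed.

- The *shared* blocks form at most $m$ groups. Each group $\gamma$ has a time $s_\gamma>0$ and an interval $E_\gamma\subset[s_\gamma,1]$ containing its sources. The $E_\gamma$ do not overlap, and pointwise
$$\textstyle\sum_{b\in\gamma}c_b\mathbf 1_{I_b}\le\eta s_\gamma,\qquad\sum_{b\in\gamma}c_bg_b\le\eta s_\gamma.$$
- Each *relayed* block has a time $s_b$ with $I_b\subset[0,s_b]$ and $c_b\le\eta s_b$. It also has a window $J_b\subset[s_b,1]$ of length $s_b$, and $g_b$ vanishes until $J_b$ ends. The windows do not overlap, and at most $m$ relayed $g_b$ are nonzero at any time.

The scheme has kernel $\kappa(t,u)=\sum_bc_bg_b(t)\mathbf 1_{I_b}(u)$. Let $Q_\kappa$ be the law of Section 3.1 with $\kappa$ in place of $\beta k$.

**Theorem 3.5 (imitation).** *For all large $n$ and every $n$-scheme there is a prior $\pi$ on $\mathcal M_4$ with*

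$$\mathrm{TV}\Big(\int P^{\otimes n}\,d\pi(P),\ Q_\kappa^{\otimes n}\Big)\le\frac2n,$$

*under which every edge apart from loops belongs to $\{4\to1,\ 4\to2,\ 4\to3,\ 1\to3,\ 3\to2\}$. If there is one group and no relayed block, this set can be replaced by $\{2\to1\}$.*

The proof is in Appendix A.2. The exponents reflect the part of $k$ that a scheme misses. Sharing alone misses a strip of area $\tau$. With relays, the missed area is of order $\tau^2$ for $P^{\rm ins}$ and $\tau^3$ for $P^{\rm del}$. A region of area $a$ takes $1/(\beta^2a)$ paths to detect. The integrated kernel is small near the diagonal and can be imitated at every scale.

## 4 Conclusion and Future Work

Allowing path-dependence leaves the oracle problem solvable but changes its statistical cost, even when the truth is linear. Finite-sample guarantees over the model cannot improve on the exponents $3$, $4$ and $5$, and no polynomial guarantee covers integrated edges. The three polynomial rates are attained by unconditional covariances that use only the first moments of time of the cause.

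We have not determined the logarithmic factors or the power of $\beta$ in the exponential bound. The rates under random initial values, or under drifts that are regular in time, are also open.

## A Proofs

For a step function $f$ and a scalar path $x$, write $\langle f,x\rangle=\int f\,dx$. Both $|\langle\mathbf 1_{I_b},x\rangle|$ and $|\langle g_b,x\rangle|$ are at most $2\|x\|$. A *step kernel* $H$ is constant on the rectangles of a finite grid and acts on paths by $(Hx)(t)=\langle H(t,\cdot),x\rangle$.

### A.1 Seeds and Gaussian Drifts

**Lemma A.1 (seeds).** *Let $n$ be large and $s\in(0,1]$. Let $\nu$ be a centered Gaussian law on $\mathbb R^p$, $p\le e^m$, with coordinate variances at most $1$. There is a random bounded Lipschitz map $F$ from scalar paths on $[0,s]$ to $\mathbb R^p$ such that:*

*(a) With probability at least $1-e^{-m^2/4}$, for all $z,z'$,*
$$|F(z)|_\infty\le Cm^{3/2},\qquad|F(z)-F(z')|_\infty\le Cm^{7/2}s^{-1/2}\|z-z'\|_s.$$

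*(b) For all $(z_1,\dots,z_n)$ outside a set of product Wiener measure at most $n^{-3}$, the values $F(z_1),\dots,F(z_n)$ are i.i.d. with law $\nu$.*

*Proof.* Put $y_l=\sqrt{m/s}\,(z_{ls/m}-z_{(l-1)s/m})$ for $l\in[m]$. For $j\in(\mathbb Z/4)^m$ let

$$w_j(y)=\mathrm{Leb}\{\theta\in[0,1):\lfloor y_l+\theta\rfloor\equiv j_l \bmod 4\text{ for all }l\}.$$

These weights sum to $1$ and at most $m+1$ are nonzero, so $|w|_2\ge(m+1)^{-1/2}$. Draw $\xi_j$ i.i.d. from $\nu$, put $\hat w=w/|w|_2$, and set $F(z)=\sum_j\hat w_j\xi_j$. Each $F(z)$ has law $\nu$.

The event $\max_j|\xi_j|_\infty\le m$ fails with probability at most $2\cdot4^mp\,e^{-m^2/2}\le e^{-m^2/4}$. On this event, (a) follows from $|\hat w|_1\le\sqrt{m+1}$ and

$$|\hat w-\hat w'|_1\le\sqrt{2m+2}\cdot2\sqrt{m+1}\,|w-w'|_1,\qquad|w-w'|_1\le2|y-y'|_1\le4m^{3/2}s^{-1/2}\|z-z'\|_s.$$

If $\lfloor y_l\rfloor-\lfloor y'_l\rfloor\equiv2\bmod4$ for some $l$, then $w(y)$ and $w(y')$ have disjoint supports. Under Wiener measure the $y_l$ are independent standard normals, and each $l$ has this property with probability at least $4\,\mathbb P(0<y_l<1)\,\mathbb P(1<y_l<2)>1/6$. All $n$ supports are therefore disjoint except with probability $n^2e^{-m/6}\le n^{-3}$. This gives (b). ∎

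**Lemma A.2 (Gaussian drifts).** *Let $v$ be a step function and $H$ a symmetric positive semidefinite step kernel with $\|Hx\|_\infty\le\rho\|x\|$, where $\rho\le1/2$. The law with Wiener density proportional to $\exp(\langle v,x\rangle-\frac12\langle Hx,x\rangle)$ solves $dX_t=\lambda_t(v,X)\,dt+dW_t$, where $\lambda_t$ is linear in $(v,x)$ and*

$$|\lambda_t(v,x)|\le2\|v\|_\infty+2\rho\|x\|_t.$$

*If $v$ and $H$ are supported on $E$ and $E^2$ for an interval $E$, then $\lambda_t$ vanishes off $E$ and uses only increments of $x$ within $E$.*

*Proof.* By the Clark–Ocone formula and Girsanov's theorem, the drift is $v(t)-\mathbb E[(HX)(t)\mid\mathcal F_t]$, with expectation under the new law. Fix $t$ and put $y_u=\mathbb E[X_u\mid\mathcal F_t]$. The drift at $t$ is then $v(t)-(Hy)(t)$, and the tower property gives

$$y_u=X_{u\wedge t}+\int_t^{u\vee t}(v-Hy).$$

The right side is a $\rho$-contraction in $y$. Hence $y$ is linear in $(v,X_{\cdot\wedge t})$ and $\|y\|\le2(\|X\|_t+\|v\|_\infty)$. This gives the bound. The support claims follow from the same two formulas. ∎

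### A.2 Proof of Theorem 3.5

**Step 1: a representation of $Q_\kappa$.** Let $a_b=\langle\mathbf 1_{I_b},X^1\rangle$. With fresh independent standard normals $Z_b$, put

$$G_b=\sqrt{c_b}\,a_b+Z_b,\qquad u=\sum_b\sqrt{c_b}\,G_bg_b,\qquad H=\sum_bc_b\,g_b\otimes g_b.\tag{3}$$

Since $\sum_bc_bg_b\le2m\eta$, we have $\|Hx\|_\infty\le4m\eta\|x\|$. The step kernel $H'=H+H^2+\cdots$, with powers taken as operators on $L^2$, thus satisfies Lemma A.2 with $\rho=8m\eta$. Let $\lambda'$ be its drift for $v=0$, and let $Y$ be an independent solution. The noise $dY$ has covariance $(\mathrm{Id}+H')^{-1}=\mathrm{Id}-H$. Therefore $Y+\int_0^\cdot\sum_b\sqrt{c_b}Z_bg_b$ is a Brownian motion independent of $X^1$. So we can generate $Q_\kappa$ by taking $X^2=\int_0^\cdot u+Y$, that is,

$$dX^2_t=\Big[u(t)+\lambda'_t\Big(X^2-\int_0^\cdot u\Big)\Big]dt+dW^2_t.\tag{4}$$

It remains to supply the $G_b$ to $X^2$ without letting it read $X^1$. In Steps 2 and 3 we use independent external seeds, and $X^4=W^4$.

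**Step 2: shared blocks.** The vectors $G_\gamma=(G_b)_{b\in\gamma}$ are independent because the $E_\gamma$ do not overlap. Draw them first, and then draw $X^1$ from its conditional law. This law has Wiener density proportional to $\prod_\gamma\exp(\langle v_\gamma,x\rangle-\frac12\langle H_\gamma x,x\rangle)$, where

$$v_\gamma=\sum_{b\in\gamma}\sqrt{c_b}\,G_b\mathbf 1_{I_b},\qquad H_\gamma=\sum_{b\in\gamma}c_b\mathbf 1_{I_b}\otimes\mathbf 1_{I_b}.$$

By Lemma A.2 with $\rho=2\eta$, it is generated by a drift $\lambda^\gamma_t(v_\gamma,X^1)$ on each $E_\gamma$ and zero drift elsewhere.

The group contributes $u_\gamma=\sum_{b\in\gamma}\sqrt{c_b}G_bg_b$ to $u$. Each of $v_\gamma(t)$ and $u_\gamma(t)$ has variance at most $\eta s_\gamma+(\eta s_\gamma)^2\le2\eta s_\gamma$. The seed of $\gamma$ is the Gaussian vector of values of the step functions $(v_\gamma,u_\gamma)/\sqrt{2\eta s_\gamma}$. It meets the conditions of Lemma A.1 and is not used before $s_\gamma$.

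**Step 3: relayed blocks.** The seed of a relayed block is $S_b\in\mathbb C$, with independent standard normal real and imaginary parts. Denote this law by $\mathcal N$. Let $\chi$ be the projection of $\mathbb C$ onto the disc of radius $m$. Let $\alpha_b$ be $\sqrt{c_b}$ times the projection of $a_b$ onto $[-m\sqrt{s_b},m\sqrt{s_b}]$, and put $\zeta_b=\alpha_b\chi(S_b)$. Then $|\zeta_b|\le\sqrt\eta\,m^2s_b\le1/4$.

With $\Phi$ the standard normal distribution function, define

$$\omega(r)=e^{2\pi i\Phi(r)},\qquad q(\zeta,r)=\operatorname{Re}e^{\zeta\omega(r)}.$$

For $|\zeta|\le1/4$ we have $q\ge1/2$. For standard normal $r$, $\omega(r)$ is uniform on the circle, so $\mathbb Eq(\zeta,r)=1$ by the mean value property. Let $r_b$ be the increment of $X^3$ over $J_b$, divided by $\sqrt{s_b}$. Given $X^1$ and all seeds, we let $X^3$ have Wiener density $\prod_bq(\zeta_b,r_b)$, and we set

$$G_b=\operatorname{Re}S'_b,\qquad S'_b=S_b\,\omega(r_b).$$

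To identify the resulting law, condition on $X^1$ and the shared $G_b$. Under the product of Wiener measure and the laws $\mathcal N$, the map $(X^3,S)\mapsto(X^3,S')$ preserves measure. In the new coordinates the density is $\prod_b\operatorname{Re}e^{\alpha_b\chi(S'_b)}$, which does not involve $X^3$. Thus $X^3$ is a Brownian motion independent of $X^1$ and all $G_b$, and the $S'_b$ are conditionally independent.

For standard normal $Z$,

$$\mathbb E\operatorname{Re}e^{\alpha(x+iZ)}=e^{\alpha x-\alpha^2/2},$$

which is the likelihood ratio of $N(\alpha,1)$ to $N(0,1)$. So the conditional law of $G_b$ is within total variation $2\int_{|z|>m}e^{|z|}d\mathcal N(z)$ of $N(\alpha_b,1)$. Moreover, $\alpha_b=\sqrt{c_b}a_b$ except with probability $2e^{-m^2/2}$. Comparing with (3) and generating $X^2$ by (4), we obtain a law within total variation $Cn^2e^{-m^2/4}$ of $Q_\kappa$.

The density of $X^3$ is realized by a Doob transform on each window. The drift is zero outside the windows. For $t\in J_b=[t_0,t_1]$ it equals

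$$s_b^{-1/2}\,\Psi_t\Big(\zeta_b,\frac{X^3_t-X^3_{t_0}}{\sqrt{s_b}}\Big),\qquad\Psi_t(\zeta,r)=\partial_r\log\mathbb E\,q\Big(\zeta,r+Z\sqrt{\tfrac{t_1-t}{s_b}}\Big).$$

Since $q\ge1/2$ and $\omega',\omega''$ are bounded,

$$|\Psi_t|+|\partial_r\Psi_t|\le C|\zeta|,\qquad|\nabla_\zeta\Psi_t|\le C.\tag{5}$$

**Step 4: reading the seeds from $X^4$.** Replace each seed, with time $s=s_\gamma$ or $s=s_b$, by $F(X^4_{[0,s]})$. Use an independent map $F$ from Lemma A.1 for each seed. Every realization of these maps defines a Lipschitz system (1) with only the permitted edges. It is non-anticipating: no seed is used before its time, $a_b$ is known when $J_b$ begins, and a relayed $G_b$ is used only after $J_b$ ends.

Suppose all maps satisfy Lemma A.1(a). We bound the Lipschitz constants as functions of the observed paths.

- Each $v_\gamma$ and $u_\gamma$, and each relayed $\sqrt{c_b}G_b$, has constant at most $C\sqrt\eta\,m^{7/2}$.
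- At most $2m$ of these terms enter $u(t)$. By Lemma A.2 and (4), $\mu^1$ and $\mu^2$ have constant at most $C\sqrt\eta\,m^{9/2}$.
- Each $\zeta_b$ has constant at most $C\sqrt{c_b}\,m^{9/2}$. By (5), $\mu^3$ has constant at most $C\sqrt{c_b/s_b}\,m^{9/2}+C\sqrt\eta\,m^2\le C\sqrt\eta\,m^{9/2}$ on $J_b$.

The bounds on $F$ and $\zeta_b$ give the same estimate for $|\mu^k(t,0)|$. Since $\sqrt\eta\,m^{9/2}=m^{-1/2}$, the system lies in $\mathcal M_4$ for large $n$. Let $\pi$ be its distribution conditioned on all maps satisfying (a). This conditioning costs at most $n^2e^{-m^2/4}$ in total variation.

Without the conditioning, the $n$ paths of $X^4$ are Brownian and independent of the maps. Outside an event of probability $n^2\cdot n^{-3}$ determined by these paths, Lemma A.1(b) shows that all seeds of all samples are conditionally independent with their intended laws. The other coordinates are then generated exactly as in Steps 1–3. The total error is at most $1/n+Cn^3e^{-m^2/4}\le2/n$.

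Finally, suppose there is one group and no relayed block. Then $X^2=W^2$ on $[0,s_\gamma]$, so the same argument applies with the seed read from $X^2_{[0,s_\gamma]}$. The only edge apart from loops is then $2\to1$. ∎

### A.3 Proof of the Lower Bounds in Theorem 3.1

Conditioning on $X^1$ and applying the Cameron–Martin formula gives $\mathrm{KL}(P\,\|\,Q_\kappa)=\frac12\|\beta k-\kappa\|_{L^2}^2$. By Theorem 3.5 and Pinsker's inequality, a test of level $\alpha$ over the null models constructed there has power at most

$$\alpha+\frac2n+\frac12\sqrt n\,\|\beta k-\kappa\|_{L^2}.\tag{6}$$

In each part let $n$ be the integer part of the claimed lower bound. Smaller samples are covered because a test can discard data. We give a scheme for which the last term tends to zero. In each case the numbers of blocks and endpoints are $O(n)$.

Let $D=\lceil\log_2n\rceil$. In parts 1–3 put $\tau=\beta m^{11}$. There $m=O(\ell)$, so $\tau\to0$, and $\beta D\le\eta\tau$. All groups and relayed blocks in these parts have time $\tau$.

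The *dyadic blocks of an interval $E$ to depth $D$* are $(\beta,J^-,\mathbf 1_{J^+})$. Here $J$ ranges over the dyadic subintervals of $E$ at levels $0,\dots,D-1$, with left and right halves $J^-$ and $J^+$. Their kernel equals $\beta\mathbf 1\{u<t\}$ on $E^2$, except on diagonal triangles of total area $|E|^22^{-D-1}$, where it vanishes. Each point lies in at most $D$ sources and at most $D$ targets.

**Part 1.** Use a single group.

- For $P^{\rm ins}$, take the dyadic blocks of $[\tau,1]$ to depth $D$.
- For $P^{\rm del}$, take those of $[\tau,1/2]$, with targets shifted by $1/2$.
- For $P^{\rm int}$, take $(\beta/n,[\tau,v],\mathbf 1_{[v,1]})$ for each multiple $v$ of $1/n$ in $(\tau,1)$.

The last choice is a Riemann sum for $(t-u)_+=\int\mathbf 1\{u<v\le t\}\,dv$. In each case $\|\beta k-\kappa\|_{L^2}^2\le\beta^2(\tau+1/n)$, and $n\beta^2\tau=O(1/\ell)$. The last statement of Theorem 3.5 applies.

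**Part 2.** Add to the scheme for $P^{\rm ins}$ the relayed block $(\beta,[0,\tau],\mathbf 1_{[2\tau,1]})$, with window $[\tau,2\tau]$. The squared error is now at most $\beta^2(2\tau^2+1/n)$, and $n\beta^2\tau^2=O(1/\ell)$.

**Part 3.** Choose $D'$ with $1/(8\tau)<2^{D'}\le1/(4\tau)$. Add to the scheme for $P^{\rm del}$ the relayed block $(\beta,[0,\tau],\mathbf 1_{[1/2+\tau,1]})$. Also relay the dyadic blocks of $[0,\tau]$ to depth $D'$, with targets shifted by $1/2$. These $2^{D'}$ blocks receive the windows $[j\tau,(j+1)\tau]$, $1\le j\le2^{D'}$, all of which end before $1/2$. At most $D'+1\le m$ of their targets overlap. The squared error is at most $\beta^2(4\tau^3+1/n)$, and $n\beta^2\tau^3=O(1/\ell)$.

**Part 4.** Let $N=2^D$ and

$$\kappa(t,u)=\frac\beta N\sum_{v\in\{1/N,\dots,1-1/N\}}\mathbf 1_{[v,1]}(t)\,\mathbf 1_{[0,v]}(u).$$

Then $|\kappa-\beta k|\le\beta/N$ almost everywhere, so the last term of (6) is at most $\beta$.

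For each $v$ let $s$ be the power of two with $2s\le v<4s$. Exactly $2sN$ values of $v$ correspond to a given $s$. Split the source $[0,v]$ into $[0,s]$, $[s,2s]$ and $[2s,v]$, dropping empty pieces.

Merge the first pieces with a given $s$ into one relayed block. It has weight $2\beta s$, time $s$ and window $[s,2s]$, and its $g_b$ is the average of the corresponding $\mathbf 1_{[v,1]}$. Assign each other piece to the group whose interval $E=[s',2s']$ contains it, where $s'\in\{s,2s\}$ is the time of the group. That group has total weight at most $3\beta s'$.

There are at most $D+1\le m$ groups and $D$ relayed blocks. This is an $n$-scheme once $3\beta\le m^{-10}$, which holds for $n\le\exp(c\beta^{-1/10})$. ∎

### A.4 Proof of the Upper Bounds in Theorem 3.1

By Gronwall's inequality, $W\mapsto X$ is $e$-Lipschitz in every $\|\cdot\|_t$. A functional that is $L$-Lipschitz in $W$ for $\|\cdot\|_s$ is $L\sqrt s$-Lipschitz in Cameron–Martin directions. By the Gaussian Poincaré and concentration inequalities, it has variance at most $L^2s$ and is sub-Gaussian about its mean on the scale $L\sqrt s$. These facts do not depend on $d$.

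**Lemma A.3.** *Let $|f|\le1$ be a step function supported on an interval $I\subset[0,s]$, and let $J\subset[s,1]$ be an interval. For $i\ne j$ put $U=\langle f,X^i\rangle$, $V=\langle\mathbf 1_J,X^j\rangle$ and $\varphi=e_i\int_0^\cdot f$. If $i$ is not an ancestor of $j$, then $|\mathrm{Cov}(U,V)|\le e^2s|I||J|$. If $i$ is not a parent of $j$, then*

$$|\mathrm{Cov}(U,V)|\le e^2s|I||J|+e|J|\limsup_{\varepsilon\downarrow0}\ \mathbb E\int_0^{\sup J}\frac{|\mu(t,X+\varepsilon\varphi)-\mu(t,X)|_\infty}{\varepsilon}\,dt.\tag{7}$$

*Proof.* The Brownian part of $V$ is independent of $U$, so replace $V$ by $R=\int_J\mu^j\,dt$. The variables $\int f\mu^i\,dt$ and $\mathbb E[R\mid\mathcal F_s]$ are Lipschitz in $W_{[0,s]}$ with constants $e|I|$ and $e|J|$. Their covariance is at most $e^2s|I||J|$ in absolute value.

By the Cameron–Martin formula, the remaining term $\mathrm{Cov}(\langle f,W^i\rangle,R)$ is the derivative at $0$ of $\varepsilon\mapsto\mathbb ER(X^\varepsilon)$, where $X^\varepsilon$ is driven by $W+\varepsilon\varphi$. It vanishes if $i$ is not an ancestor of $j$.

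In general, Gronwall's inequality for $\Delta=X^\varepsilon-X-\varepsilon\varphi$ gives

$$\|\Delta\|_t\le e\int_0^t|\mu(v,X+\varepsilon\varphi)-\mu(v,X)|_\infty\,dv.$$

If $i$ is not a parent of $j$, then $|\mu^j(t,X^\varepsilon)-\mu^j(t,X)|\le\|\Delta\|_t$, and (7) follows. ∎

Each test below thresholds the average of a statistic $T$ over independent pairs of paths. A tilde denotes the difference within a pair, so $\frac12\mathbb E\tilde U\tilde V=\mathrm{Cov}(U,V)$. Suppose the mean of $T$ at $P$ exceeds all its null means by $g$, and $\mathbb ET^2\le\sigma^2$ throughout the model. Then Chebyshev's inequality shows that $C(1+\sigma^2/g^2)$ paths suffice. In parts 1–3 take $s=c\beta$ with $c$ small.

**Part 1.** Let $U=X^1_s$, $V=X^2_1-X^2_s$ and $T=\frac12\tilde U\tilde V$. The null mean is at most $e^2s^2$. The mean at $P$ is $\beta\int_s^1\int_0^sk\,du\,dt\ge\beta s/4$. Since $\sigma^2\le Cs$, we need $C/(\beta^2s)=C\beta^{-3}$ paths.

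**Part 2.** Take instead $V=X^2_{2s}-X^2_s$. Since $\|\varphi\|=s$, (7) bounds the null mean by $(e^2+2e)s^3$. The mean at $P^{\rm ins}$ is $\beta s^2$, and $\sigma^2\le Cs^2$. We need $C/(\beta^2s^2)=C\beta^{-4}$ paths.

**Part 3.** Divide $[0,s]$ into $N=\lceil C/\beta\rceil$ cells $I_l$ of length $\delta=s/N$. Let $f_l$ be $+1$ on the first half of $I_l$ and $-1$ on the second, so that $\varphi_l$ is a tent of height $\delta/2$ supported on $I_l$. Take $i=1$, $j=2$, $J_l=I_l+1/2$ and $T=\frac12\sum_l\tilde U_l\tilde V_l$. Each tent has area $\delta^2/4$, so the mean at $P^{\rm del}$ is $\beta N\delta^2/4$.

The tents have disjoint supports, so $z\mapsto\mu^k(t,X+\sum_lz_l\varphi_l)$ is $(\delta/2)$-Lipschitz for $|\cdot|_\infty$. The law of $X$ is absolutely continuous with respect to Wiener measure. By Rademacher's theorem, this map is therefore almost surely differentiable at $0$, with gradient of $\ell^1$ norm at most $\delta/2$. Sum (7) over $l$, bound the maximum over the four drifts by their sum, and apply dominated convergence. The null mean is at most

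$$e^2sN\delta^2+2e\delta^2\le\beta N\delta^2/8.$$

For the second moment, note that $\|\tilde U_l\|_{L^4}\le C\sqrt\delta$. The Brownian parts of the $\tilde V_l$ give orthogonal terms, which contribute $CN\delta^2$. Their drift parts have $L^4$ norm at most $C\delta$ and contribute $CN^2\delta^3\le CN\delta^2$. We need $C/(\beta^2N\delta^2)=CN/(\beta^2s^2)\le C\beta^{-5}$ paths.

**Part 4.** We match pairs on the other coordinates. Let $A_t$ be the event that $\tilde M_t\ge1$ and $\|\tilde X^k\|_t\le\beta/2$ for $k=2,3,4$. Put

$$T=\int_0^1\mathbf 1_{A_t}\Big(d\tilde X^2_t-\frac\beta2\,dt\Big).$$

Then $\mathbb ET^2\le C$. Under $H_{\rm pa}$, condition (2) gives $\mathbb ET\le0$. Under $P^{\rm int}$ we have $\mathbb ET\ge\frac\beta2\int_0^1\mathbb P(A_t)\,dt$.

With probability at least $c$, both $\|\tilde X^1\|\le10$ and $\tilde M_t\ge1$ on $[1/2,1]$. Given such a path, $\tilde X^2$ is a scaled Brownian motion plus a shift of bounded Cameron–Martin norm. A shift $\psi$ lowers the Gaussian measure of a symmetric set by a factor of at most $e^{\|\psi\|_{\rm CM}^2/2}$. The small-ball bound $\mathbb P(\|W\|\le r)\ge e^{-C/r^2}$ now gives $\mathbb ET\ge\exp(-C\beta^{-2})$. Hence $\exp(C\beta^{-2})$ paths suffice. ∎

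### A.5 Proofs of Corollaries 3.2 and 3.3

In the models of Theorem 3.5, $X^2_{[s,s+h]}$ is a function of $X^2_{[0,s]}$, $X^K_{[0,s+h]}$ and the increments of $W^2$ after $s$. Here $K=\{3,4\}$, or $K=\emptyset$ for the reversed models. Those increments are independent of $(X^1_{[0,s]},X^2_{[0,s]},X^K_{[0,s+h]})$. So the CI relation holds for every $s,h$, and (6) applies to its tests. This proves Corollary 3.2.

For Corollary 3.3, the bound in part 2 of Appendix A.4 holds for every $d$ and every absent edge. The mean of the statistic is then at most $Cs^3\le\beta s^2/4$ in absolute value.

If $\mu(t,x)=Ax_t$, the mean is $((e^{sA}-\mathrm{Id})\Sigma_s)_{ji}$, where $\Sigma_s=\int_0^se^{uA}e^{uA^\top}du$. By (2), the rows of $A$ have $\ell^1$ norm at most $1$. The mean is therefore $A_{ji}s^2+O(s^3)$, uniformly in $d$. It is at least $3\beta s^2/4$ in absolute value when $|A_{ji}|\ge\beta$.

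Each statistic is a product of two centered sub-Gaussian variables of scale $C\sqrt s$. By Bernstein's inequality, its average deviates from its mean by $\beta s^2/4$ with probability at most $2\exp(-cn\beta^2s^2)$. A union bound over fewer than $d^2$ pairs completes the proof. ∎
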